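# A Short Proof That the Capped $l_1$ Approximation to $l_0$ Regularization Is Exact for Losses with Bounded Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse model can be estimated by adding to a loss function a charge $\mu$ for each nonzero variable. Coleman and Li replaced this charge by a continuous piecewise linear penalty. For a smooth loss whose partial derivatives are bounded by a constant smaller than the slope of the penalty, they showed that each strong local minimizer of the new problem is a local minimizer of the original one. We prove this theorem in two sentences, with no auxiliary lemma and for all local minimizers. Both steps of the proof occur in earlier work, and the simplification consists in showing that nothing else is needed. We also show that the threshold on the slope is sharp.

## Keywords

Sparse Model Estimation, $l_0$ Regularization, Capped $l_1$ Penalty, Exact Continuous Relaxation

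## 1. Introduction

Counting the nonzero variables is the most direct way to measure the size of a model. The count is discontinuous, however, and fitting data with as few variables as possible is NP-hard [1]. It is therefore often replaced by a continuous function. One such function is the capped $l_1$ penalty, which grows linearly near the origin and is constant beyond a cutoff, see, e.g., [2]. One then needs to know whether the replacement creates new minimizers.

Coleman and Li [3, Theorem 2.1] show that it creates no strong local minimizers in a region where the loss is smooth with bounded gradient, provided the penalty is steep enough. Their proof has three stages. One lemma bounds the nonzero components of a minimizer away from zero. A second shows that the minimizer persists as the slope increases. A contradiction is then drawn from a sequence of better points.

In [4], the two problems are shown to have the same global minimizers, for suitable parameters, in a difference-of-convex setting. Local minimizers are treated in [5] [6] for convex Lipschitz losses with box constraints, by way of stationary points. In [6, Propositions 1, 3 and 4], for example, a subdifferential inclusion gives the lower bound on the components, the local minimizers of the $l_0$ problem are characterized on coordinate subspaces, and the two descriptions are then matched. Those results cover nonsmooth losses and stationary points, which we do not consider, but they assume convexity, which the theorem of [3] does not. Other exact penalties are studied in [7] [8].

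The purpose of this paper is to prove the theorem of [3] from one partial derivative and one chain of inequalities. We use no persistence lemma, no sequence, no subdifferential and no description of the minimizers of the $l_0$ problem. The proof is shorter than any published proof of the local statement that we know.

The gain comes from removing steps, not from a new idea. The derivative calculation is the one in [3, Lemma 2.1]. The chain of inequalities is used for global minimizers in [6, Proposition 2], following [5, Theorem 2.4], and it underlies the final contradiction in [3]. A reader who regards the direct combination of these two steps as already known should count our proof as equal in simplicity to that argument. We have not found one that improves on it.

## 2. Exactness of the Continuous Approximation

Let $f$ be a loss function and let $\mu,\lambda>0$. Put $\Lambda(0)=0$ and $\Lambda(z)=1$ for $z\ne0$, and let

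$$h_\lambda(z)=\min\{\sqrt{\lambda}\,|z|,\,1\}.$$

The $l_0$ regularized objective and its continuous approximation are

$$p(x)=f(x)+\mu\sum_{i=1}^n\Lambda(x_i),\qquad \tilde p(x;\lambda)=f(x)+\mu\sum_{i=1}^n h_\lambda(x_i). \tag{2.1}$$

We write $\tilde p(x)$ when $\lambda$ is fixed, and $\partial_i$ for the partial derivative in the $i$th variable.

**Assumption 2.1.** The partial derivatives of $f$ exist on an open set $D\subseteq\mathbb R^n$, and there is $K>0$ with $|\partial_i f|\le K$ on $D$ for $i=1,\dots,n$.

In [3], the loss is also required to be twice continuously differentiable, and the local minimizer is required to be strong. We need neither requirement, so the next statement contains [3, Theorem 2.1].

**Theorem 2.1.** *Suppose Assumption 2.1 holds and $\lambda>K^2/\mu^2$. If $x\in D$ minimizes $\tilde p$ on a neighborhood $U$ of $x$, then $x$ minimizes $p$ on $U$. In particular, every local minimizer of $\tilde p$ in $D$ is a local minimizer of $p$.*

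*Proof.* If $h_\lambda(x_i)\ne\Lambda(x_i)$ for some $i$, then $0<|x_i|<1/\sqrt\lambda$, so that

$$\partial_i\tilde p(x)=\partial_i f(x)+\mu\sqrt\lambda\,\operatorname{sign}(x_i)\ne0 \tag{2.2}$$

because $\mu\sqrt\lambda>K$, and this is impossible at a local minimizer. Hence $p(x)=\tilde p(x)$, and $h_\lambda\le\Lambda$ gives

$$p(x)=\tilde p(x)\le\tilde p(y)\le p(y)\qquad\text{for all } y\in U. \tag{2.3}$$

□

This completes the proof of the main theorem. Since the neighborhood is never reduced, (2.3) also gives the related statements on strict minimizers, global minimizers and larger slopes.

**Corollary 2.1.** *Suppose Assumption 2.1 holds and $\lambda>K^2/\mu^2$. Let $U\subseteq D$ be open, and suppose $\tilde p(\cdot\,;\lambda)$ attains its minimum over $U$ at a point $x\in U$. Then the following hold:*

- *The functions $p$ and $\tilde p(\cdot\,;\lambda)$ have the same minimum value and the same minimizers over $U$.*
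- *The point $x$ minimizes $\tilde p(\cdot\,;\lambda')$ over $U$ for every $\lambda'\ge\lambda$.*

*Proof.* By (2.3), the minimum values agree and each minimizer of $\tilde p$ over $U$ minimizes $p$ over $U$. If $y$ minimizes $p$ over $U$, then equality holds throughout (2.3), so $y$ minimizes $\tilde p$ over $U$. Finally, $h_\lambda\le h_{\lambda'}\le\Lambda$ gives

$$\tilde p(x;\lambda')\le p(x)=\tilde p(x;\lambda)\le\tilde p(y;\lambda)\le\tilde p(y;\lambda')\qquad\text{for all }y\in U.$$

□

Taking $U$ to be a small ball shows that a strict local minimizer of $\tilde p$ in $D$ is a strict local minimizer of $p$. When $D=\mathbb R^n$ and $\tilde p$ has a global minimizer, taking $U=\mathbb R^n$ shows that the two problems have the same global solutions. The second assertion yields [3, Lemma 2.2], which is thus a consequence of the argument rather than a step in it.

## 3. Sharpness of the Conditions

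The proof of Theorem 2.1 has a single intermediate claim, $p(x)=\tilde p(x)$. We first show that this claim is equivalent to the conclusion, whatever the value of $\lambda$.

**Theorem 3.1.** *Let $\lambda>0$, and let $x$ be a local minimizer of $\tilde p$ at which the partial derivatives of $f$ exist. The following are equivalent:*

*(a) $|\partial_i f(x)|\ne\mu\sqrt\lambda$ for every $i$ with $x_i\ne0$;*

*(b) $p(x)=\tilde p(x)$;*

*(c) $x$ is a local minimizer of $p$.*

*Proof.* Condition (a) suffices for the derivative in (2.2) to be nonzero, so (a) implies (b). The chain (2.3) shows that (b) implies (c). Suppose (c) holds and $x_i\ne0$. Small changes in $x_i$ alone leave $p-f$ unchanged, so $\partial_i f(x)=\partial_i p(x)=0$. This gives (a). □

Next we show that, for strict minimizers, the threshold value of $\lambda$ is itself admissible. The proof weighs the decrease in the penalty against the increase in the loss. It is a local form of the comparison that we recall from the treatment of global minimizers on a box in [4].

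**Theorem 3.2.** *Suppose Assumption 2.1 holds and $\lambda\ge K^2/\mu^2$. Then every strict local minimizer $x\in D$ of $\tilde p$ is a strict local minimizer of $p$.*

*Proof.* Let $U\subseteq D$ be an open ball about $x$ on which $x$ is the only minimizer of $\tilde p$. Suppose $0<|x_i|<1/\sqrt\lambda$. Move $x_i$ toward zero by an amount $t\in(0,|x_i|)$, small enough that the resulting point $y$ lies in $U$. The penalty falls by $\mu\sqrt\lambda\,t$, while by the mean value theorem $f$ rises by at most $Kt\le\mu\sqrt\lambda\,t$. Thus $\tilde p(y)\le\tilde p(x)$ with $y\ne x$, a contradiction. Hence $p(x)=\tilde p(x)$, and (2.3) holds with a strict middle inequality for every $y\in U\setminus\{x\}$. □

Two examples with $n=1$ show that these conditions on $\lambda$ cannot be relaxed. Put $c=\mu\sqrt\lambda$ and $a=1/(2\sqrt\lambda)$. On the interval $(0,2a)$ we have $\tilde p(z)=f(z)+cz$ and $p(z)=f(z)+\mu$.

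**Example 3.1.** Let $\lambda=K^2/\mu^2$, so that $c=K$, and take $f(z)=-Kz$ on $D=\mathbb R$. Then $\tilde p=0$ on $(0,2a)$, so $a$ is a local minimizer of $\tilde p$. It is not a local minimizer of $p$, since $p'(a)=-K$. Thus Theorem 2.1 fails at the threshold for minimizers that are not strict. The example also shows that the inequality on $\lambda$ stated in [3, Lemma 2.1] should be strict, as it is in the proof given there.

**Example 3.2.** Let $\lambda<K^2/\mu^2$, so that $c<K$, and take

$$f(z)=\tfrac12(z-a)^2-cz,\qquad D=\{z:|z-a|<K-c\}.$$

Then $|f'|\le K$ on $D$. Near $a$ we have $\tilde p(z)=\frac12(z-a)^2$, so $a$ is a strict local minimizer of $\tilde p$ with positive curvature. It is not a local minimizer of $p$, since $p'(a)=-c$. Below the threshold, therefore, the conclusion can fail even for a convex quadratic loss.

## 4. Concluding Remarks

The theorem of Coleman and Li rests on two facts. The approximate objective lies below the $l_0$ objective. When the slope of the penalty exceeds the bound on the partial derivatives of the loss, the approximate objective has a nonzero partial derivative wherever the two objectives differ. Its local minimizers are therefore points at which the objectives agree, and so they minimize the larger one as well.

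This argument needs no second derivatives, no convexity and no strictness of the minimizer, and it preserves the neighborhood on which the minimum is attained. Under Assumption 2.1, the condition $\lambda>K^2/\mu^2$ is the best possible for arbitrary local minimizers, and $\lambda\ge K^2/\mu^2$ is the best possible for strict ones.
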